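\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\exc}{exc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Sample Complexity of Attribute Efficient\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study principal component analysis when the learner may read only $r$ attributes, of its own choosing, from each $d$-dimensional example. We show that the number of examples needed to find a $k$-dimensional subspace with excess risk $\eps$, for every distribution on the unit ball, is of order
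\[
\frac{k}{\eps^2}+\frac{dk}{r\eps}+\frac{dk^2}{r^2\eps^2},
\]
up to one factor of $\log d$. This holds for all $2\le r\le d$, all $k\le d/2$ and all $\eps$ below an absolute constant. It settles, up to that factor, the active setting of Gonen, Rosenbaum, Eldar and Shalev-Shwartz, and improves their bounds by a factor as large as $\sqrt d$ already for $k=1$. In particular, about $\sqrt{dk}+\eps d$ attributes per example are enough to match the full-information rate. Our algorithm runs in polynomial time and samples attributes according to their estimated second moments. Some dependence on the data is necessary: a learner that selects attributes without looking at the data needs $\Omega(d^2k/(r^2\eps^2))$ examples.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes high-dimensional data by a low-dimensional subspace. The usual algorithms start from complete examples, which are not always available. A survey may contain hundreds of questions while each respondent is willing to answer only a few. A sensor network may be able to wake only a small part of its sensors in each round. In both cases the learner decides what to measure, and it can base this decision on earlier measurements.

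Gonen et al.~\cite{gonen} formalized this task as subspace learning with partial information. Examples are drawn from an unknown distribution on the unit ball of $\R^d$, and the learner sees $r$ attributes of each. It must return a $k$-dimensional subspace whose expected squared distance from an example is within $\eps$ of the best possible. With complete examples the sample complexity is $\Theta(k/\eps^2)$. In the \emph{passive} setting, where attributes are revealed at random, it grows by a factor of $(d/r)^2$. For the \emph{active} setting, where the learner selects the attributes, \cite{gonen} gives an algorithm that uses $\widetilde O(dk^2/(r\eps^2))$ examples when $\eps$ is small. The optimal sample complexity in the active setting has, to our knowledge, remained open.

A price of $d/r$ looks natural, since it keeps the total number of observed attributes fixed. For ridge regression it is the correct worst-case price~\cite{hazan}. We show that for PCA it is not, and we determine the correct price. Table~\ref{tbl} summarizes the results.

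\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|}
\hline
 & Number of examples\\ \hline
Full information & $\Theta(k/\eps^2)$\\ \hline
Previous upper bounds \cite{gonen} & $\widetilde O\big(\min\{\frac{d^2k}{r^2\eps^2},\frac{dk^2}{r\eps^2}\}\big)$\\ \hline
New upper bound (Theorem~\ref{thm:upper}) & $O\big((\frac{k}{\eps^2}+\frac{dk}{r\eps}+\frac{dk^2}{r^2\eps^2})\log d\big)$\\ \hline
New lower bound (Theorem~\ref{thm:lower}) & $\Omega\big(\frac{k}{\eps^2}+\frac{dk}{r\eps}+\frac{dk^2}{r^2\eps^2}\big)$\\ \hline
\end{tabular}
\caption{Sample complexity of PCA with $r$ selected attributes per example, for $\|x\|\le1$, $k\le d/2$ and small $\eps$.}
\label{tbl}
\end{table}

Our starting point is the data-dependent sampling of Kukliansky and Shamir~\cite{ks}. For linear regression, they estimate the second moments of the attributes in a first phase and smooth the estimates. They then read attributes with large moments more often, and multiply two independent importance-weighted estimates. In regression this helps on favorable distributions. We find that in PCA it improves the \emph{worst-case} rate. The reason is that the error of PCA is governed by an operator norm. Sampling attribute $i$ with probability proportional to $\E[x_i^2]+1/d$ makes the variance of the sampling noise $O(1/r)$ in every direction. Under uniform sampling this variance can be of order $d/r$.

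Two difficulties remain. First, there are too few examples to estimate the moments to accuracy $1/d$. We therefore control only \emph{truncated} moments, and show that discarding the rare large entries does little harm when the goal is a rough subspace. Second, the estimates must be much more accurate near the $k$-th eigenvalue than elsewhere. We therefore use the rough subspace only to reduce the dimension, and solve the problem inside it with fresh examples.

Section~\ref{sec:pre} defines the problem and reviews earlier work. Section~\ref{sec:upper} presents the algorithm and its analysis, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:summary} concludes. Proofs of the lemmas are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\ip AB=\tr(A^\top B)$. For symmetric $A$, the eigenvalues are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. The matrix $\clip(A,c)$ is obtained by moving each eigenvalue of $A$ to the nearest point of $[-c,c]$. We let $\sym(A)=(A+A^\top)/2$ and $\|u\|_H^2=u^\top Hu$. The symbol $\avg$ denotes the average over the examples of one phase. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

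We use one standard matrix inequality.

\begin{lemma}[Tropp \cite{tropp}]\label{lm:tropp}
Let $X_1,\dots,X_m$ be independent bounded symmetric $n\times n$ random matrices. With probability at least $1-ne^{-\ell}$,
\[
\sum_tX_t\preceq\sum_t\big(\E e^{X_t}-I\big)+\ell I .
\]
\end{lemma}
Indeed, Corollary~3.3 of \cite{tropp} states that $\E\tr\exp(H+X)\le\tr\exp(H+\log\E e^X)$ for fixed symmetric $H$. Iterating it gives $\E\tr\exp(\sum_tX_t-\sum_t\log\E e^{X_t})\le n$. The lemma follows from Markov's inequality and $\log M\preceq M-I$.

\subsection{Principal Component Analysis}
Let $x$ be drawn from a distribution on $\R^d$ with $\|x\|\le1$, and let $C=\E[xx^\top]$. The risk of an orthogonal projection $\Pi$ is $\E\|x-\Pi x\|^2=\tr C-\ip\Pi C$. For $\Pi$ of rank at most $k$, the excess risk is therefore
\[
\exc(\Pi)=\sum_{i\le k}\lambda_i(C)-\ip\Pi C .
\]
The learner receives independent examples one at a time, and reads at most $r$ attributes of each before moving to the next. Each choice of attribute may depend on internal randomness and on everything read so far, including attributes of the current example. The learner outputs a projection $\widehat\Pi$ of rank $k$. We call it \emph{$\eps$-accurate} if, for every distribution, $\exc(\widehat\Pi)\le\eps$ with probability at least $2/3$. We call it \emph{oblivious} if its choices of attributes do not depend on the data. We assume $2\le r\le d$, since learning is impossible for $r=1$~\cite{gonen}.

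\subsection{Related Work}
Learning from a few attributes per example goes back to Ben-David and Dichterman~\cite{ben}. Cesa-Bianchi et al.~\cite{cesa} and Hazan and Koren~\cite{hazan} developed algorithms for linear regression, and Kukliansky and Shamir~\cite{ks} made the sampling depend on second moments. These papers do not consider PCA. The closest work to ours is \cite{gonen}, whose active algorithm is a bandit version of matrix exponentiated gradient. For the full-information rate, see also~\cite{nie}.

PCA and covariance estimation with randomly missing entries have a large literature, for example \cite{lounici,cai,zhu}. Error terms that are linear and quadratic in the inverse sampling rate appear there under assumptions such as sub-Gaussianity, incoherence or an eigengap. We make none of these assumptions. Pavez and Ortega~\cite{pavez} select variables according to their variances in order to estimate a sub-Gaussian covariance matrix. Random projections~\cite{azizyan} and bandit feedback~\cite{kotlowski} give access to linear combinations of attributes, which our model does not allow.

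We also borrow several tools. Finding a rough range and then solving inside it is standard in randomized linear algebra~\cite{halko}, as is sampling by leverage scores~\cite{drineas}. Truncating the spectrum of each summand is due to Minsker~\cite{minsker}. Perturbation bounds for the excess risk of PCA are studied in~\cite{reiss}. Our lower bound controls the trace of the Fisher information, as in~\cite{barnes}, and converts it to mutual information through a logarithmic Sobolev inequality, as in~\cite{aras}.

\section{Attribute Efficient PCA}\label{sec:upper}

Let $s=\lfloor r/2\rfloor$. We estimate $xx^\top$ by multiplying two independent estimates of $x$, each of which reads $s$ attributes.

An estimate is defined by a positive probability vector $\pi$ on $[d]$. Start with $d$ singleton groups of attributes. While there are more than $s$ groups, merge the two of smallest total $\pi$-weight. From each resulting group $b$, independently draw one attribute $i$ with probability $p_i=\pi_i/\pi(b)$. The \emph{$\pi$-estimate} $\tilde x$ of $x$ has entry $x_i/p_i$ at each drawn attribute and is zero elsewhere.

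\begin{lemma}\label{lm:sample}
For fixed $x$, the error $\xi=\tilde x-x$ has mean zero, its restrictions $\xi_b$ to the groups are independent, and
\[
\E[\xi\xi^\top]\preceq\frac2s\diag\Big(\frac{x_i^2}{\pi_i}\Big),\qquad \|\xi_b\|\le\frac4s\max_i\frac{|x_i|}{\pi_i}.
\]
\end{lemma}
See Appendix~\ref{app:sample} for the proof.

Algorithm~\ref{alg} has three phases. The first estimates second moments. The second samples according to these estimates and finds a subspace $V$ that contains a good solution. The third finds such a solution in $V$. The parameter $\alpha$ is the error we allow for each of the $k$ directions.

\begin{algorithm}[h]
\caption{Three-phase PCA with data-dependent sampling\newline Parameters: $\alpha,K,m_1,m_2$}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Phase 1.} Split $[d]$ into $\lceil d/r\rceil$ sets of size at most $r$. Read each set in $m_1$ fresh examples.
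\STATE Let $A_i$ be the mean of the observed $x_i^2$. Set $q_i=2A_i+1/d$ and $\pi_i=q_i/\sum_jq_j$.
\STATE \textbf{Phase 2.} Take $m_2$ fresh examples $x_t$. Let $z_t$ denote $x_t$ with every entry satisfying $x_{t,i}^2>q_i/\alpha$ replaced by zero.
\STATE Form independent $\pi$-estimates $\tilde z_t,\tilde z_t'$ of $z_t$. Set $\widehat C=\avg\sym(\tilde z_t\tilde z_t'^\top)$.
\STATE Set $\theta=\max\{\lambda_k(\widehat C)/4,\,2K\alpha\}$. Let $V$ be the span of the eigenvectors of $\widehat C$ with eigenvalue above $\theta$. Let $P$ be the projection onto $V$ and $d_V=\dim V$.
\STATE If $d_V\le k$, return the projection onto any $k$-dimensional subspace containing $V$.
\STATE \textbf{Phase 3.} Set $\pi_i'=(\pi_i+P_{ii}/d_V)/2$, \ $\kappa=1+4d_V/s$ \ and \ $\sigma=19\theta+20(1+\alpha d)/s$.
\STATE For $m_2$ fresh examples $x_t$, form independent $\pi'$-estimates $\tilde x_t,\tilde x_t'$. Set $Z_t=\sym(P\tilde x_t\tilde x_t'^\top P)$.
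\STATE Set $\widetilde C=\avg\clip(Z_t,\kappa\sigma/\alpha)$, viewed as an operator on $V$.
\STATE Return the projection onto the top $k$ eigenvectors of $\widetilde C$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,c_1,K$ such that the following holds for all $\eps,\delta\in(0,1)$ and $k\le d$. Run Algorithm~\ref{alg} with
\[
\alpha=\frac{\eps}{c_0k},\qquad m_1=\Big\lceil\frac{8\ell}{\alpha}\Big\rceil,\qquad m_2=\Big\lceil\frac{c_1\Gamma\ell}{\alpha^2}\Big\rceil,
\]
where $\ell=\log(13d/\delta)$ and $\Gamma=1/k+\alpha d/s+d/s^2$. Then $\exc(\widehat\Pi)\le\eps$ with probability at least $1-\delta$. The algorithm reads at most $r$ attributes from each of
\[
O\Big(\Big(\frac{k}{\eps^2}+\frac{dk}{r\eps}+\frac{dk^2}{r^2\eps^2}\Big)\log\frac d\delta\Big)
\]
examples.
\end{theorem}

Ignoring logarithms, this improves on $dk^2/(r\eps^2)$ by a factor of order $\min\{r,\,k/\eps,\,dk/r\}$. For example, when $k=1$, $r=\sqrt d$ and $\eps\le1/\sqrt d$, the bound falls from $\sqrt d/\eps^2$ to $1/\eps^2$.

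More generally, $r=\lceil\max\{\sqrt{dk},\eps d\}\rceil$ gives the full-information rate. The total number of attributes read is then $\widetilde O(k^{3/2}\sqrt d/\eps^2+dk/\eps)$, whereas a learner that reads complete examples needs $\Omega(dk/\eps^2)$.

\subsection{Proof of Theorem~\ref{thm:upper}}
We assume $c_0\ge2$ and $c_1\ge3$, so that $k\alpha\le1/2$. The constants in the lemmas do not depend on $c_0$ or $c_1$.

The first phase may miss rare large values of an attribute. It does, however, bound the second moment truncated at the level used in the second phase.

\begin{lemma}\label{lm:phase1}
With probability at least $1-(d+1)e^{-\ell}$, we have $\sum_iq_i\le5$ and
\[
\E\min\{x_i^2,\,q_i/\alpha\}\le q_i\quad\text{for all }i,
\]
where the expectation is over a fresh example. In particular, $C_{ii}\le q_i+\alpha$.
\end{lemma}
See Appendix~\ref{app:phase1} for the proof. From now on we condition on this event, so $\pi_i\ge q_i/5\ge1/(5d)$.

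Let $\bar C=\avg x_tx_t^\top$ be the empirical matrix of the complete examples of the second phase, which the learner does not see. Let $H=\bar C+\alpha I$. The next lemma is the main use of the data-dependent sampling.

\begin{lemma}\label{lm:phase2}
There is an absolute constant $c_*\ge1$ such that, with probability at least $1-9de^{-\ell}$,
\begin{align}
\pm(\bar C-C)&\preceq k\alpha\,C+\alpha I,\label{eq:emp}\\
|u^\top(\widehat C-\bar C)v|&\le c_*\sqrt\alpha\,\big(\|u\|_H\|v\|+\|u\|\|v\|_H\big)\quad\text{for all }u,v.\label{eq:bil}
\end{align}
\end{lemma}
See Appendix~\ref{app:phase2} for the proof. We set $K=3c_*^2$.

Inequality \eqref{eq:bil} allows an error of order $\sqrt{\alpha\lambda}$ in an eigenvalue $\lambda$. This is too large for choosing among nearly equal eigenvalues, but it is small enough for discarding the clearly inferior directions.

\begin{lemma}\label{lm:subspace}
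If \eqref{eq:emp} and \eqref{eq:bil} hold, then
\[
d_V\le3/\theta,\qquad\theta\le K/k,\qquad\lambda_k(C)\le19\theta .
\]
Moreover, some projection $\Pi_V$ of rank at most $k$, with range in $V$, has $\exc(\Pi_V)=O(k\alpha)$.
\end{lemma}
See Appendix~\ref{app:subspace} for the proof.

Let $C_V=PCP$, viewed as an operator on $V$. The third phase estimates it with a small relative error.

\begin{lemma}\label{lm:phase3}
If $m_2\ge\kappa\sigma\ell/\alpha^2$, then with probability at least $1-2de^{-\ell}$ over the third phase,
\[
\pm(\widetilde C-C_V)\preceq\frac{2\alpha}{\sigma}(C_V+\sigma I).
\]
\end{lemma}
See Appendix~\ref{app:phase3} for the proof. The last lemma shows that the cost of a relative error scales with the $k$-th eigenvalue, however large the leading ones are.

\begin{lemma}\label{lm:perturb}
Let $A\succeq0$ and $\sigma>0$ satisfy $\lambda_k(A)\le\sigma$. Suppose $\pm(\widetilde A-A)\preceq\gamma(A+\sigma I)$ with $\gamma\le1/8$. Then the projection $\widetilde\Pi$ onto the top $k$ eigenvectors of $\widetilde A$ satisfies
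\[
\sum_{i\le k}\lambda_i(A)-\ip{\widetilde\Pi}A\le16\gamma k\sigma .
\]
\end{lemma}
See Appendix~\ref{app:perturb} for the proof.

We now combine the lemmas. If $d_V\le k$, the output subspace contains the range of $\Pi_V$, so its excess risk is $O(k\alpha)$. Otherwise, using $d_V\theta\le3$, $d_V\alpha\le3$, $d_V\le d$ and $1/s\le d/s^2$, we get
\[
\kappa\sigma=O\Big(\theta+\frac{1+\alpha d}{s}+\frac{d_V\theta}{s}+\frac{d_V+d_V\alpha d}{s^2}\Big)=O(\Gamma).
\]
Thus Lemma~\ref{lm:phase3} applies when $c_1$ is large enough. We have $\lambda_k(C_V)\le\lambda_k(C)\le\sigma$ and $2\alpha/\sigma\le1/19$. Lemma~\ref{lm:perturb} then gives
\[
\ip{\widehat\Pi}C\ge\sum_{i\le k}\lambda_i(C_V)-32k\alpha\ge\ip{\Pi_V}C-32k\alpha .
\]
In both cases $\exc(\widehat\Pi)=O(k\alpha)$, which is at most $\eps$ when $c_0$ is large enough. The failure probabilities sum to at most $13de^{-\ell}=\delta$. The number of examples is at most $\lceil d/r\rceil m_1+2m_2$, and $s\ge r/3$ gives the stated bound. \qed

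\section{Lower Bounds}\label{sec:lower}

Each of the three terms in Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower}
Let $k\le d/2$ and $\eps\le1/2000$. An $\eps$-accurate learner that uses $m$ examples has
\[
m=\Omega\Big(\frac{k}{\eps^2}+\frac{dk}{r\eps}+\frac{dk^2}{r^2\eps^2}\Big).
\]
\end{theorem}

The theorem allows the learner to adapt after every attribute, while Algorithm~\ref{alg} adapts only twice. It also shows that for constant $r$ the active bound of \cite{gonen} is nearly optimal, including its factor $k^2$.

The next result shows that Theorem~\ref{thm:upper} cannot be matched without data-dependent sampling. It is a simple variant of the passive lower bound of \cite{gonen}.

\begin{theorem}\label{thm:oblivious}
Let $k\le d/2$ and $\eps\le1/16$. An $\eps$-accurate learner needs $\Omega(k/\eps^2)$ examples. If it is oblivious, it needs $\Omega(d^2k/(r^2\eps^2))$ examples.
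\end{theorem}
See Appendix~\ref{app:oblivious} for the proof.

\subsection{Proof of Theorem~\ref{thm:lower}}
Theorem~\ref{thm:oblivious} gives the first term. If $d<10^4$, that term dominates the others up to a constant, so assume $d\ge10^4$. Set
\[
k'=\min\{k,\lfloor d/400\rfloor\},\qquad d'=d-(k-k'),\qquad\beta^2=150\eps .
\]
Then $d'\ge d/2$, \ $k/400\le k'\le d'/200$ \ and \ $\beta^4\le1/50$.

We choose the distribution at random. Let $W$ be a $d'\times k'$ standard Gaussian matrix with rows $w_i$, and put
\[
a_i=\frac{w_i}{\sqrt{k'+\|w_i\|^2}} .
\]
Given $W$, an example is generated from independent $h\sim N(0,I_{k'})$ and $\zeta\sim N(0,I_{d'})$ by
\[
g_i=\beta\ip{a_i}h+\zeta_i,\qquad x_i=\frac{\operatorname{sign}(g_i)}{\sqrt{2d}}\qquad(i\le d').
\]
The other $k-k'$ attributes are padding. They are independent and uniform on $\{\pm1/\sqrt{2k}\}$. Thus $\|x\|\le1$.

We help the learner by revealing $g_i$ whenever it reads $x_i$. We may also assume that it reads exactly $\min\{r,d'\}$ distinct non-padding attributes of every example, since extra values can be ignored. Let $\mathcal I$ be the mutual information between $W$ and everything the learner sees, including its internal randomness. The next two lemmas compare the information that it needs with the information that it can collect.

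\begin{lemma}\label{lm:need}
If the learner is $\eps$-accurate, then $\mathcal I\ge d'k'/400$.
\end{lemma}
See Appendix~\ref{app:need} for the proof.

\begin{lemma}\label{lm:gain}
For every learner, $\mathcal I\le7m\beta^2r\min\{1,\beta^2r/k'\}$.
\end{lemma}
See Appendix~\ref{app:gain} for the proof. Intuitively, the value $g_i$ is informative about $a_i$ only to the extent that the factor $h$ is known. Reading $r$ attributes explains at most a fraction $\min\{1,\beta^2r/k'\}$ of the variance of $h$.

Together the lemmas give
\[
m\ge\frac1{2800}\max\Big\{\frac{d'k'}{\beta^2r},\ \frac{d'k'^2}{\beta^4r^2}\Big\},
\]
which yields the other two terms. \qed

\section{Summary and Extensions}\label{sec:summary}
We determined the sample complexity of PCA with $r$ selected attributes per example up to a factor of $\log d$. Sampling according to estimated second moments gives distribution-dependent gains in regression. In PCA it leads to a nearly minimax algorithm, which for suitable $r$ reads far fewer attributes in total than any learner that reads complete examples.

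Several questions remain. We do not know whether the factor $\log d$ is needed. Our lower bound does not cover $k>d/2$. It would also be interesting to find the optimal rate under a global budget of attributes, and to replace $d$ by a smaller quantity when the second moments decay quickly.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lm:sample}}\label{app:sample}
Unbiasedness and independence hold by construction, and $\xi_b=0$ for a singleton group. Every other group was formed from the two lightest of more than $s$ groups, so its weight is at most $2/s$. Its attributes therefore have $p_i\ge s\pi_i/2$. For such a group,
\[
\E[\xi_b\xi_b^\top]\preceq\E[\tilde x_b\tilde x_b^\top]=\diag(x_i^2/p_i)_{i\in b}.
\]
Both $\tilde x_b$ and its mean have norm at most $\max_{i\in b}|x_i|/p_i$, which gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lm:phase1}}\label{app:phase1}
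Fix $i$ and let $f(q)=\E\min\{x_i^2/q,\,1/\alpha\}$. This function is continuous and non-increasing on $q>0$, and it tends to zero. We must show that $f(q_i)\le1$. If $f(1/d)\le1$, this always holds.

Otherwise choose $q^*$ with $f(q^*)=1$. The variable $\min\{\alpha x_i^2/q^*,1\}$ lies in $[0,1]$ and has mean $\alpha$. By the Chernoff bound, its average over $m_1$ examples is at least $\alpha/2$, except with probability $e^{-m_1\alpha/8}\le e^{-\ell}$. In that case $A_i\ge q^*/2$, so $q_i\ge q^*$ and $f(q_i)\le1$.

Next, $m_1\sum_iA_i$ is a sum of independent $[0,1]$ variables, one for each example, with total mean at most $m_1$. It exceeds $2m_1$ with probability at most $e^{-m_1/3}\le e^{-\ell}$. Outside this event, $\sum_iq_i\le5$.

Finally, $f(q_i)\le1$ implies $\Pr[x_i^2>q_i/\alpha]\le\alpha$. Since $x_i^2\le1$, we get $C_{ii}\le q_i+\alpha$. \qed

\subsection{Proof of Lemma~\ref{lm:phase2}}\label{app:phase2}
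We need an auxiliary lemma, which is proved at the end of this subsection.

\begin{lemma}\label{lm:tilt}
Let $\xi$ consist of independent mean-zero blocks $\xi_b$ on disjoint coordinates, with $\|\xi_b\|^2\le R$ and $\E\|\xi\|^2\le R$. Then $\E[e^{\|\xi\|^2/R}\xi\xi^\top]\preceq50\,\E[\xi\xi^\top]$.
\end{lemma}

\paragraph{The examples.}
Apply Lemma~\ref{lm:tropp} to $\pm k\alpha\,x_tx_t^\top$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $(xx^\top)^2\preceq xx^\top$, we get
\[
\pm(\bar C-C)\preceq k\alpha\,C+\frac{\ell}{k\alpha m_2}I
\]
except with probability $2de^{-\ell}$. As $m_2\ge\ell/(k\alpha^2)$, this is \eqref{eq:emp}.

We also have $m_2\ge3\ell/\alpha$. By Lemma~\ref{lm:phase1} and the Chernoff bound, except with probability $de^{-\ell}$,
\[
\avg\min\{x_{t,i}^2,\,q_i/\alpha\}\le2q_i\quad\text{for all }i.
\]
Fix examples for which this holds. Then $\avg z_{t,i}^2\le2q_i$, and each attribute is zeroed in at most a fraction $2\alpha$ of the examples. The only remaining randomness is the choice of attributes.

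\paragraph{The truncation.}
Let $o_t=x_t-z_t$. By Cauchy--Schwarz and $\|x_t\|\le1$,
\[
\avg\ip u{o_t}^2\le\avg\sum_{i:\,o_{t,i}\ne0}u_i^2\le2\alpha\|u\|^2 .
\]
Hence $G=\avg z_tz_t^\top$ satisfies $G\preceq2\bar C+4\alpha I\preceq4H$. Expanding $z_t=x_t-o_t$ and using Cauchy--Schwarz again,
\begin{equation}\label{eq:trunc}
|u^\top(G-\bar C)v|\le\sqrt{2\alpha}\,\big(\|u\|_H\|v\|+\|u\|\|v\|_H\big)+2\alpha\|u\|\|v\| .
\end{equation}

\paragraph{The sampling noise.}
Let $\xi_t=\tilde z_t-z_t$ and $\xi_t'=\tilde z_t'-z_t$. We have $\pi_i\ge q_i/5$, $q_i\ge1/d$ and $z_{t,i}^2\le q_i/\alpha$. So Lemma~\ref{lm:sample} gives
\begin{equation}\label{eq:moments}
\E\|\xi_t\|^2\le\frac{10d}s,\qquad\avg\E[\xi_t\xi_t^\top]\preceq\frac{20}sI,\qquad\|\xi_{t,b}\|^2\le\frac{400d}{s^2\alpha},
\end{equation}
and the same bounds hold for $\xi_t'$. Lemma~\ref{lm:tilt} therefore applies with
\[
R=400\Big(\frac ds+\frac d{s^2\alpha}\Big).
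\]
For a random vector $y$, write $M(y)=\E[e^{\|y\|^2/R}yy^\top]$.

Let $y_t$ stand either for $\xi_t'$ or for the fixed vector $\sqrt\alpha\,H^{-1/2}z_t$. In the second case $\|y_t\|\le1$, $M(y_t)\preceq e\,y_ty_t^\top$ and $\avg y_ty_t^\top\preceq4\alpha I$. Put
\[
X_t=\frac1R\begin{pmatrix}0&\xi_ty_t^\top\\ y_t\xi_t^\top&0\end{pmatrix}.
\]
Then $\E X_t=0$ and $\|X_t\|\le(\|\xi_t\|^2+\|y_t\|^2)/R$. Every symmetric $X$ satisfies $e^X\preceq I+X+e^{\|X\|}X^2/2$. By the independence of $\xi_t$ and $y_t$,
\[
\E e^{X_t}-I\preceq\frac1{2R^2}\begin{pmatrix}\tr M(y_t)\cdot M(\xi_t)&0\\0&\tr M(\xi_t)\cdot M(y_t)\end{pmatrix}.
\]
By \eqref{eq:moments} and Lemma~\ref{lm:tilt}, the average of the block matrix on the right has norm $O(d/s^2)$ in the first case and $O(1/s+\alpha d/s)$ in the second. Both are $O(\alpha R)$. Lemma~\ref{lm:tropp} now shows that, except with probability $2de^{-\ell}$,
\[
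\|\avg\xi_ty_t^\top\|\le O(\alpha)+\frac{R\ell}{m_2}=O(\alpha),
\]
where we used $\alpha R\le400\Gamma$.

Apply this bound three times, once with the roles of $\xi_t$ and $\xi_t'$ exchanged. Except with probability $6de^{-\ell}$,
\[
\|\avg\xi_t\xi_t'^\top\|=O(\alpha),\qquad\|\avg\xi_tz_t^\top H^{-1/2}\|+\|\avg\xi_t'z_t^\top H^{-1/2}\|=O(\sqrt\alpha).
\]
Finally, $\widehat C-G=\sym\big(\avg(\xi_tz_t^\top+z_t\xi_t'^\top+\xi_t\xi_t'^\top)\big)$. Together with \eqref{eq:trunc} and $\sqrt\alpha\|u\|\le\|u\|_H$, this proves \eqref{eq:bil}. \qed

\begin{proof}[Proof of Lemma~\ref{lm:tilt}]
Let $\omega_b=e^{\|\xi_b\|^2/R}\in[1,e]$. Then $\omega_b-1\le2\|\xi_b\|^2/R$, so
\[
\prod_b\E\omega_b\le e^2,\qquad\sum_b\E(\omega_b-1)^2\le4 .
\]
Fix $u$, and let $Y_b=\ip u{\xi_b}$ and $v=\sum_bY_b$. Consider the probability measure with density $\prod_b\omega_b/\E\omega_b$. Under it the blocks remain independent, so the variance of $v$ is at most $e\sum_b\E Y_b^2=e\,\E v^2$. Since $\E Y_b=0$, the squared mean of $v$ under this measure is at most
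\[
\Big(\sum_b\big|\E[(\omega_b-1)Y_b]\big|\Big)^2\le\sum_b\E(\omega_b-1)^2\cdot\sum_b\E Y_b^2\le4\,\E v^2 .
\]
Hence $\E[v^2\prod_b\omega_b]\le e^2(e+4)\,\E v^2\le50\,\E v^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:subspace}}\label{app:subspace}
Let $\mu_i=\lambda_i(\bar C)$, with orthonormal eigenvectors $u_i$. Take $u=v$ in \eqref{eq:bil} and use $2c_*\sqrt\alpha\|u\|_H\|u\|\le\|u\|_H^2/2+2c_*^2\alpha\|u\|^2$. This gives
\begin{equation}\label{eq:sandwich}
\tfrac12\bar C-K\alpha I\preceq\widehat C\preceq\tfrac32\bar C+K\alpha I .
\end{equation}
Recall that $K\alpha\le\theta/2$ and $\sum_i\mu_i\le1$. By \eqref{eq:sandwich}, $\mu_i\ge\theta/3$ for $i\le d_V$, so $d_V\le3/\theta$. Since $\mu_k\le1/k$ and $\alpha\le1/(2k)$, it also gives $\theta\le K/k$. Moreover $\mu_k\le2\lambda_k(\widehat C)+2K\alpha\le9\theta$. By \eqref{eq:emp}, $\lambda_k(C)\le2\mu_k+2\alpha\le19\theta$.

Fix $i\le k$ and let $y=(I-P)u_i$. We claim that $\mu_i\|y\|^2=O(\alpha)$.

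Suppose first that $\mu_i<2\theta$. Then either $\mu_i<4K\alpha$, or $\mu_i<\lambda_k(\widehat C)/2\le3\mu_i/4+K\alpha/2$. In both cases $\mu_i<4K\alpha$, and the claim holds.

Suppose now that $\mu_i\ge2\theta$. The space $V^\perp$ is invariant under $\widehat C$, and $y^\top\widehat Cy\le\theta\|y\|^2$. Therefore
\[
y^\top(\bar C-\widehat C)u_i=\mu_i\|y\|^2-y^\top\widehat Cy\ge\tfrac12\mu_i\|y\|^2 .
\]
By \eqref{eq:sandwich}, $\|y\|_H^2\le4\theta\|y\|^2$. So \eqref{eq:bil} bounds the left side by
\[
c_*\sqrt\alpha\,\big(2\sqrt\theta+\sqrt{\mu_i+\alpha}\big)\|y\|\le3c_*\sqrt{\alpha\mu_i}\,\|y\| .
\]
Hence $\mu_i\|y\|^2\le36c_*^2\alpha$, which proves the claim.

Let $\Pi_V$ project onto the span of $Pu_1,\dots,Pu_k$. Then $\Pi_Vu_i=Pu_i$ for $i\le k$, so
\[
\ip{\Pi_V}{\bar C}\ge\sum_{i\le k}\mu_i\|Pu_i\|^2\ge\sum_{i\le k}\mu_i-O(k\alpha).
\]
By \eqref{eq:emp}, $|\ip\Pi{\bar C-C}|\le2k\alpha$ for every projection $\Pi$ of rank at most $k$. Thus $\exc(\Pi_V)=O(k\alpha)$. \qed

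\subsection{Proof of Lemma~\ref{lm:phase3}}\label{app:phase3}
Consider one example $x$, and let $y=P\tilde x$, $y'=P\tilde x'$ and $Z=\sym(yy'^\top)$. Since $y$ and $y'$ are independent and unbiased given $x$, we have $\E Z=C_V$.

By Lemma~\ref{lm:sample} and $\pi_i'\ge P_{ii}/(2d_V)$,
\[
\E\big[\|y\|^2\mid x\big]\le1+\frac2s\sum_i\frac{P_{ii}x_i^2}{\pi_i'}\le\kappa .
\]
Also $\pi_i'\ge q_i/10$ and $C_{ii}\le q_i+\alpha$, so $C_{ii}/\pi_i'\le10(1+\alpha d)$. Lemma~\ref{lm:sample} then gives $\E[yy^\top]\preceq C_V+\sigma I$. From $Z^2\preceq(\|y'\|^2yy^\top+\|y\|^2y'y'^\top)/2$ we conclude that
\[
\E Z^2\preceq\kappa(C_V+\sigma I).
\]

Let $\eta=\alpha/(\kappa\sigma)$. For all real $a$ we have $e^{\clip(a,1)}\le1+a+a^2$. Consequently,
\[
\E e^{\pm\eta\clip(Z,1/\eta)}-I\preceq\pm\eta C_V+\eta^2\E Z^2 .
\]
Apply Lemma~\ref{lm:tropp} with each sign. Except with probability $2de^{-\ell}$,
\[
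\pm(\widetilde C-C_V)\preceq\eta\,\E Z^2+\frac{\ell}{\eta m_2}I\preceq\frac\alpha\sigma(C_V+\sigma I)+\alpha I ,
\]
which implies the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:perturb}}\label{app:perturb}
Let $\Pi$ project onto the top $k$ eigenvectors of $A$. Write
\[
Q=I-\Pi,\qquad\Delta=\widetilde\Pi-\Pi,\qquad J=(A+\sigma I)^{1/2}.
\]
The quantity to bound is $L=-\ip A\Delta\ge0$. Since $\ip{\widetilde A}\Delta\ge0$ and $\|J^{-1}(\widetilde A-A)J^{-1}\|\le\gamma$,
\[
L\le\ip{\widetilde A-A}\Delta\le\gamma\|J\Delta J\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm.

Let $F=J\Pi(I-\widetilde\Pi)$ and $F'=JQ\widetilde\Pi$. Splitting $\Delta$ into blocks according to $\Pi$ and $Q$ gives
\[
J\Delta J=-FF^\top+F'F'^\top-FQJ-(FQJ)^\top .
\]
The matrix $J$ commutes with $\Pi$, so $\tr(FQJ)=0$. Also $\tr\Delta=0$. Taking traces therefore yields $L=\|F\|_F^2-\|F'\|_F^2$.

We have $\|QJ\|^2\le2\sigma$. Hence $\|F'\|_F^2\le2k\sigma$ and $\|F\|_F^2\le L+2k\sigma$. Since $F$ has rank at most $k$,
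\[
\|FQJ\|_*\le\sqrt{2k\sigma}\,\|F\|_F\le L+2k\sigma .
\]
Altogether $L\le4\gamma(L+2k\sigma)$, and $\gamma\le1/8$ gives $L\le16\gamma k\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:oblivious}}\label{app:oblivious}
Let $\gamma=8\eps\le1/2$. Choose $2k$ distinct attributes $i_1,i_1',\dots,i_k,i_k'$ and signs $b\in\{\pm1\}^k$ uniformly at random. The vectors $u_j^\pm=(e_{i_j}\pm e_{i_j'})/\sqrt2$ are orthonormal. To generate an example, draw $u_j^\pm$ with probability $(1\pm\gamma b_j)/(2k)$ and multiply it by an independent uniform sign.

The top $k$ eigenvalues of $C$ sum to $(1+\gamma)/2$. Define
\[
\Delta_j=\|\widehat\Pi u_j^+\|^2-\|\widehat\Pi u_j^-\|^2\in[-1,1],\qquad T=\frac1k\sum_jb_j\Delta_j .
\]
Then $\ip{\widehat\Pi}C\le(1+\gamma T)/2$, so $\exc(\widehat\Pi)\le\eps$ requires $T\ge3/4$.

Fix $j$. Flipping $b_j$ changes the law of a complete example by a Kullback--Leibler divergence of
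\[
\frac\gamma k\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}k .
\]
It does not change the law of the attributes in a fixed set that omits $i_j$ or $i_j'$. Compare the joint laws of the $2k$ positions, the other signs and the learner's observations under $b_j=1$ and $b_j=-1$. Their divergence is at most $3\gamma^2N/k$, where $N=m$ for a general learner. For an oblivious learner we may take $N=mr^2/d^2$, because each of its sets contains both attributes with probability at most $r^2/d^2$.

If $N\le k/(96\gamma^2)$, Pinsker's inequality gives $\E[b_j\Delta_j]\le1/8$ for every $j$. Markov's inequality for $1+T$ then gives $\Pr[T\ge3/4]\le9/14<2/3$. So an $\eps$-accurate learner has $N>k/(96\gamma^2)$, which proves both claims. \qed

\subsection{Proof of Lemma~\ref{lm:need}}\label{app:need}
For $i\ne j$, the correlation of $g_i$ and $g_j$ is $\ip{b_i}{b_j}$, where
\[
b_i=\frac{\beta a_i}{\sqrt{1+\beta^2\|a_i\|^2}}=\frac{\beta w_i}{\sqrt{k'+(1+\beta^2)\|w_i\|^2}},\qquad\|b_i\|\le\beta .
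\]
Let $B$ have rows $b_i$. The signs of two centered jointly Gaussian variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. So $C$ is block diagonal, with block $I/(2k)$ on the padding and block
\[
\frac1{\pi d}\big(BB^\top+E+D\big)
\]
on the first $d'$ attributes. Here $E$ is obtained by applying $\arcsin\rho-\rho$ to each entry of $BB^\top$, and $D=\diag(\pi/2-\arcsin\|b_i\|^2)$.

The Taylor coefficients of $\arcsin\rho-\rho$ are nonnegative, so $E\succeq0$ by the Schur product theorem. On $[0,1]$ we have $\arcsin\rho-\rho\le\rho^3$. Hence
\[
\tr E\le d'\beta^6,\qquad(\pi/2-2\beta^2)I\preceq D\preceq(\pi/2)I .
\]

Let $M$ be the upper left $d'\times d'$ block of $\widehat\Pi$. Then $0\preceq M\preceq I$ and $\tr M=k'+t$ for some $t\ge0$. Compare $\widehat\Pi$ with the projection onto the padding coordinates and a $k'$-dimensional space containing the columns of $B$. This gives
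\[
\exc(\widehat\Pi)\ge\frac t{2k}-\frac t{2d}+\frac1{\pi d}\Big(\|B\|_F^2-\ip M{BB^\top}-d'\beta^6-2\beta^2k'\Big).
\]
Put $U=\ip M{BB^\top}/\beta^2-2\tr M$ and substitute it into this bound. The coefficient of $t$ is then nonnegative, because $k\le d/2$ and $2\beta^2\le\pi/2$. Using $4k'+d'\beta^4\le d'/25$, we obtain
\begin{equation}\label{eq:exc}
\exc(\widehat\Pi)\ge\frac{\beta^2}{\pi d}\Big(\frac{\|B\|_F^2}{\beta^2}-U-\frac{d'}{25}\Big).
\end{equation}

Let $\chi=\|w_i\|^2/k'$, so that $\E\chi=1$ and $\E\chi^2\le3$. By Cauchy--Schwarz,
\[
\frac{\E\|b_i\|^2}{\beta^2}\ge\E\frac\chi{1+2\chi}\ge\frac{(\E\chi)^2}{\E[\chi(1+2\chi)]}\ge\frac17 .
\]
Since $d'\ge5000$, Hoeffding's inequality gives $\|B\|_F^2\ge\beta^2d'/8$ with probability at least $5/6$. If in addition $U\le d'/25$, then \eqref{eq:exc} gives $\exc(\widehat\Pi)\ge0.045\beta^2/(2\pi)>\eps$. An $\eps$-accurate learner therefore has
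\begin{equation}\label{eq:half}
\Pr[U>d'/25]\ge1/2 .
\end{equation}

This event is very unlikely when $M$ is independent of $W$. Indeed, each row of $Y=\sqrt{k'}B/\beta$ is $w_i$ times a function of $\|w_i\|$ with values in $[0,1]$. By symmetry and the monotonicity of $\cosh$ on $[0,\infty)$, we have $\E e^{\ip\Theta Y}\le e^{\|\Theta\|_F^2/2}$ for every matrix $\Theta$. For fixed $M$ and an independent standard Gaussian matrix $G$, it follows that
\[
\E e^{\ip M{YY^\top}/4}=\E e^{\ip{M^{1/2}G}Y/\sqrt2}\le\E e^{\ip M{GG^\top}/4}=\det(I-M/2)^{-k'/2}\le e^{k'\tr M/2}.
\]
Thus $\E e^{k'U/4}\le1$. Under the product of the marginal laws of $M$ and $W$, the event in \eqref{eq:half} has probability at most $e^{-d'k'/100}$. The data processing inequality, applied to its indicator, gives
\[
\mathcal I\ge\frac{d'k'}{200}-\log2\ge\frac{d'k'}{400}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:gain}}\label{app:gain}
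Condition on the learner's randomness and on the padding attributes, which are independent of $W$. Let $p_W(y)$ be the density of the sequence of revealed values $g_i$. The Gaussian logarithmic Sobolev inequality~\cite{gross} states that, for smooth positive $f$,
\[
\E[f(W)\log f(W)]-\E f(W)\log\E f(W)\le\tfrac12\,\E\big[\|\nabla f(W)\|_F^2/f(W)\big].
\]
Apply it to $f(W)=p_W(y)$ and integrate over $y$. Let $A$ be the matrix with rows $a_i$. The Jacobian of $w_i\mapsto a_i$ has norm at most $1/\sqrt{k'}$, so
\begin{equation}\label{eq:lsi}
\mathcal I\le\tfrac12\,\E\|\nabla_W\log p_W(y)\|_F^2\le\frac1{2k'}\,\E\|\nabla_A\log p_W(y)\|_F^2 .
\end{equation}

Fix $A$. The score $\nabla_A\log p_W$ is a sum of one conditional score for each example. Each has mean zero given the earlier examples, so their second moments add. We bound one of them.

Given the earlier examples, let $y$ now denote the values read from the current example. Let $S$ be the ordered list of attributes read, which is determined by $y$. Multiplying the successive conditional densities shows that the density at $y$ is that of $N(0,\Sigma)$, where $\Sigma=I+\beta^2A_SA_S^\top$. Likewise, the conditional law of $h$ given $y$ is the same as if $S$ had been fixed in advance. The score vanishes outside the rows in $S$, and on those rows it equals
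\[
\beta^2\big(\Sigma^{-1}yy^\top\Sigma^{-1}-\Sigma^{-1}\big)A_S=\beta\,\hat\zeta\hat h^\top-\beta^2\Sigma^{-1}A_S,
\]
where
\[
\hat\zeta=\Sigma^{-1}y=\E[\zeta_S\mid y],\qquad\hat h=\beta A_S^\top\Sigma^{-1}y=\E[h\mid y].
\]

Let $\nu_1,\dots,\nu_{k'}$ be the eigenvalues of $\beta^2A_S^\top A_S$, and let $\tau=\min\{k',\beta^2r\}$. Since $\|a_i\|\le1$, for every $S$ we have
\[
\sum_j\frac{\nu_j}{1+\nu_j}\le\tau,\qquad\|\beta^2\Sigma^{-1}A_S\|_F^2=\beta^2\sum_j\frac{\nu_j}{(1+\nu_j)^2}\le\beta^2\tau .
\]
The noise of each newly selected attribute is independent of $h$ and of all earlier noise values. So $\zeta_S$ is a standard Gaussian vector of length at most $r$, and Jensen's inequality gives $\E\|\hat\zeta\|^4\le3r^2$.

Let $\hat h_j$ be the conditional mean of $h$ after $j$ attributes. Gaussian conditioning gives $\hat h_j=\hat h_{j-1}+c_j\gamma_j$, where the vector $c_j$ is determined by the first $j-1$ values and $\gamma_j$ is standard normal given them. At this step the conditional covariance of $h$ decreases by $c_jc_j^\top$. Hence
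\[
\sum_j\|c_j\|^2=\sum_j\frac{\nu_j}{1+\nu_j}\le\tau,\qquad\E\|\hat h\|^2\le\tau .
\]
Expand the fourth power at each step, and use that $\|\hat h_{j-1}\|^2$ is at most the conditional expectation of $\|\hat h\|^2$ given the first $j-1$ values. We get
\[
\E\|\hat h\|^4\le\sum_j\E\big[6\|\hat h_{j-1}\|^2\|c_j\|^2+3\|c_j\|^4\big]\le6\tau\,\E\|\hat h\|^2+3\tau^2\le9\tau^2 .
\]

By Cauchy--Schwarz, the second moment of the score of one example is at most
\[
2\beta^2\big(3\sqrt3\,r\tau+\tau\big)\le13\beta^2r\tau .
\]
Summing over the $m$ examples and substituting into \eqref{eq:lsi} gives $\mathcal I\le7m\beta^2r\tau/k'$. \qed

\end{document}
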